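# Large Deviations for Regret-Type Stochastic Approximation: Analytic Kernels Suffice, Gevrey Kernels Do Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qian and Krishnamurthy stated a large deviations principle for discounted regret recursions with constant step size $\varepsilon$. Their noise is a finite Markov chain whose kernel is irreducible, aperiodic and continuous in the iterate. We determine how much smoothness, on the Gevrey scale, such a statement needs. We construct a five-state example whose kernel lies in every Gevrey class of order $s>1$ and which, started from zero, satisfies no large deviations principle with speed $\varepsilon^{-1}$. Conversely, if the kernel is also real analytic ($s=1$), we prove a large deviations principle from every initial condition, with no further restriction on where transition probabilities vanish. The rate function is the classical one for almost every initial point. In general it needs a correction, which can depend on the initial state of the noise.

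## I. Introduction

In regret-based learning of correlated equilibria, an agent keeps an exponentially discounted average of its regrets and switches actions with probabilities determined by that average. Qian and Krishnamurthy [1] model this by the recursion
$$X_{n+1}=X_n+\varepsilon\,(u(\Phi_n)-X_n),\qquad X_0=x_0\in\mathbb R^d, \tag{1}$$
where the noise takes values in a finite set $\mathcal M$ and
$$\mathbb P(\Phi_{n+1}=j\mid \Phi_0,\dots,\Phi_n)=\rho_{X_n}(\Phi_n,j),\qquad \Phi_0=o. \tag{2}$$
We have merged their two chains, one for the agent and one for its opponents, into a single chain.

Assuming that $\rho_x$ is continuous in $x$, irreducible and aperiodic, [1, Theorem 6] asserts a large deviations principle (LDP). Formulas for escape probabilities and mean exit times are drawn from it. The rate function printed there carries an algebraic constraint that leaves at most one velocity of finite cost at each point. That constraint must be dropped already for i.i.d. fair signs, where each noise sequence of length $N$ has probability $2^{-N}$. Our question is whether *any* rate function works under these assumptions.

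The question is delicate because irreducibility allows individual transition probabilities to vanish at some $x$ and not at others. We prove the following.

- No LDP with speed $\varepsilon^{-1}$ need exist, even if the kernel is in every Gevrey class of order $s>1$ and the mean ODE is globally stable. The exponents of the escape probability and of the mean exit time can both fail to converge.
- For (1)–(2) with an irreducible aperiodic real analytic kernel, an LDP always exists, and we identify its rate function.
- This positive result fails if one entry of the kernel may be the maximum of two analytic functions. It also fails if the discount term $-X_n$ is removed from (1).

**Context.** Large deviations for constant step size recursions with state-dependent noise go back to Dupuis [2]; see also [3]. Hult, Lindhe, Nyquist and Wu [4] obtain the relative entropy form of the rate function for decreasing steps. They assume that transition densities at different iterates have locally bounded ratios, so the support of the kernel cannot change.

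Vanishing rates have been studied for jump processes on lattices. Shwartz and Weiss [5] and Agazzi, Andreis, Patterson and Renger [6] assume that suitable jumps lead away from the degenerate set. Sensitivity to the microscopic initial condition is pointed out in [6]. Patterson and Renger [7] avoid the degenerate set by using a random initial condition. Budhiraja, Waterbury and Zoubouloglou [8] treat self-interacting chains, which have step size $1/n$, for affine kernels with a communication condition.

Our positive result assumes neither an escape direction nor a random start. It uses the discount in (1) instead. Because of discounting, the order of the noise excursions affects the iterate, and reordering them produces more distinct positions than the zeros of an analytic function can block.

Section II states the results. Sections III and IV prove the two bounds of the LDP, and Section V analyzes the counterexamples.

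## II. Preliminaries and main results

Put $q=1-\varepsilon$ and $N=\lceil T/\varepsilon\rceil$. Let $X^\varepsilon\in C([0,T];\mathbb R^d)$ be the piecewise linear path with $X^\varepsilon(n\varepsilon)=X_n$. It stays in the convex hull $\mathcal K$ of $x_0$ and $u(\mathcal M)$, so assumption (A1) of [1] holds after truncating the drift outside $\mathcal K$. The letters $K$ and $c$ denote positive constants that may change between occurrences.

An *edge* is a pair $e=(i,j)\in\mathcal M^2$. For a point $x$ and a path $\varphi$, write
$$\ell_e(x)=-\log\rho_x(e),\qquad E(x)=\{e:\rho_x(e)>0\},\qquad E(\varphi)=\bigcup_{t\le T}E(\varphi(t)).$$

**Definition 1.** A rate function is a map $I$ into $[0,\infty]$ with compact level sets. The family $\{X^\varepsilon\}$ satisfies the LDP with rate function $I$ if, for closed $C$ and open $O$,
$$\limsup_{\varepsilon\to0}\varepsilon\log\mathbb P(X^\varepsilon\in C)\le-\inf_CI,\qquad \liminf_{\varepsilon\to0}\varepsilon\log\mathbb P(X^\varepsilon\in O)\ge-\inf_OI.$$
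A smooth function $f$ is *Gevrey of order $s$* if on each compact set $|\partial^\alpha f|\le K^{|\alpha|+1}(|\alpha|!)^s$ for all $\alpha$. Order $1$ means real analytic.

We use two assumptions.

**(H1)** The map $x\mapsto\rho_x$ is continuous, and each $\rho_x$ is irreducible and aperiodic.

**(H2)** There is $\beta>0$ such that $\rho_x(e)=g_e(x)|f_e(x)|^\beta$ for every edge $e$, where $g_e>0$ is continuous and $f_e$ is real analytic on $\mathbb R^d$.

*Remark 2.* (H1) is assumption (A2) of [1]. Every analytic kernel satisfies (H2). So does every continuous kernel with constant support, including regret matching with a positive exploration factor.

**Construction 3.** A *walk* of length $n$ is a sequence $w=(w_0,\dots,w_n)$ in $\mathcal M$, with edges $e_k=(w_k,w_{k+1})$. Concatenation is written as a product. Define
$$b_w(\varepsilon)=\sum_{k<n}q^{n-1-k}u(w_k),\qquad Y_w(\varepsilon,y)=q^ny+\varepsilon b_w(\varepsilon).$$
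Thus $Y_w(\varepsilon,y)$ is the position reached from $y$ along $w$. Under (H2), the function
$$F_w(\varepsilon,y)=\prod_{k<n}f_{e_k}\big(Y_{(w_0,\dots,w_k)}(\varepsilon,y)\big)$$
is analytic on $\mathbb R^{1+d}$.

A walk from $o$ is *viable* if it has positive probability for at least one $\varepsilon\in(0,1)$. Equivalently, $F_w(\cdot,x_0)\not\equiv0$. A product of nonzero analytic functions is nonzero, and $Y_w(0,x_0)=x_0$. Hence:

- **(V1)** A viable walk $w$ has probability at least $\varepsilon^{K(w)}$ for all small $\varepsilon$.
- **(V2)** Extending a viable walk by edges of $E(x_0)$ keeps it viable.

A set $E$ of edges is *admissible* if for every $n$ there is a closed walk $w$ at $o$ such that $wv$ is viable for all walks $v$ in $E$ that start at $o$ and have length at most $n$. This property does not involve $\varepsilon$ or $T$, and it passes to subsets.

A *flow* is a probability measure $\gamma$ on edges whose two marginals agree. With $[\gamma]$ denoting that marginal, its mean and entropy are
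$$\bar u(\gamma)=\sum_{i,j}\gamma(i,j)u(i),\qquad H(\gamma)=-\sum_{i,j}\gamma(i,j)\log\frac{\gamma(i,j)}{[\gamma](i)}.$$
Every flow is a convex combination of uniform flows on simple cycles. A *control* is a measurable family of flows $(\gamma_t)_{t\le T}$. Its path and cost are
$$\varphi^\gamma(t)=\mathrm e^{-t}x_0+\int_0^t\mathrm e^{t'-t}\bar u(\gamma_{t'})\,dt',$$
$$J(\gamma)=\int_0^T\Big[\sum_e\gamma_t(e)\ell_e(\varphi^\gamma(t))-H(\gamma_t)\Big]dt,$$
where $0\cdot\infty=0$. The integrand is the relative entropy of $\gamma_t$ with respect to $[\gamma_t]\otimes\rho_{\varphi^\gamma(t)}$. The *classical rate function* is
$$I(\varphi)=\inf\{J(\gamma):\varphi^\gamma=\varphi\}.$$
It is the rate function of [1] without the algebraic constraint.

**Main Results.** The first theorem shows that no choice of rate function gives an LDP under (H1) alone.

**Theorem 4.** There is a system (1)–(2) with $|\mathcal M|=5$, $d=4$ and $x_0=0$ that has the following properties.

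(i) It satisfies (H1), and all entries of $\rho$ are Gevrey of every order $s>1$. The mean ODE has a globally asymptotically stable point $x^*$.

(ii) There is a bounded convex open set $G$ containing $x_0$ and $x^*$, with exit time $\tau_G^\varepsilon=\inf\{t:X^\varepsilon(t)\notin G\}$, such that
$$-\varepsilon\log\mathbb P(\tau_G^\varepsilon\le3)\qquad\text{and}\qquad\varepsilon\log\mathbb E\,\tau_G^\varepsilon$$
are both bounded above along one sequence $\varepsilon_k\to0$, and both tend to $+\infty$ along another sequence $\varepsilon_k'\to0$.

(iii) For $T=3$, the family $\{X^\varepsilon\}$ satisfies no LDP.

**Theorem 5.** Assume (H1) and (H2). For every $x_0$, $o$ and $T$, the family $\{X^\varepsilon\}$ satisfies the LDP with rate function
$$I^*(\varphi)=\begin{cases}I(\varphi),&\text{if }E(\varphi)\text{ is admissible},\\+\infty,&\text{otherwise.}\end{cases}$$
If $f_e(x_0)\ne0$ whenever $f_e\not\equiv0$, then $I^*=I$. This holds for $x_0$ in an open set of full measure.

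The last assertion follows from (V2), since then $E(\varphi)\subseteq E(x_0)$ for every $\varphi$. Together, the theorems say that **(H1) and Gevrey regularity of order $s\ge1$ guarantee an LDP for (1)–(2) if and only if $s=1$.** Three other natural improvements of Theorem 5 are also false.

**Proposition 6.** Each of the following occurs for a kernel satisfying (H1).

(a) The kernel is analytic, $I^*\ne I$, and $I^*$ changes when only $\Phi_0$ is changed.

(b) One off-diagonal entry is the maximum of two analytic functions, the other off-diagonal entries are analytic, and no LDP holds.

(c) The kernel is analytic, and no LDP holds for the undiscounted recursion $X_{n+1}=X_n+\varepsilon u(\Phi_n)$.

### Example. Escape probabilities

The system in Theorem 4 is as follows. Let $\mathcal M=\{0,1,2,3,4\}$ and $o=0$. Let $u(0)=0$, and let $u(j)$ be the $j$th unit vector of $\mathbb R^4$. From $j\ge1$ the chain moves to $j-1$. From $0$ it moves with probabilities
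$$\begin{aligned}\rho_x(0,4)&=\tfrac14,\qquad\rho_x(0,1)=\delta\sin^2(x_3-x_4),\\ \rho_x(0,2)&=\delta\big[\sin^2(x_2x_4-x_3^2)+h(x_1-x_2)\big],\end{aligned} \tag{3}$$
and otherwise stays at $0$. Here $\delta>0$ is small, and $h:\mathbb R\to[0,1]$ is chosen in Section V. Take
$$G=\{x\in(-2,2)^4:x_2-x_3<1/10\}.$$

Escape requires many jumps $0\to2$. Until the first such jump, $x_2x_4-x_3^2$ is exactly zero at visits to $0$, so that jump must be triggered by $h$. The jump $0\to1$ has probability of order $\varepsilon^2$, so at exponential cost it moves the argument of $h$ only by order $1/\log(1/\varepsilon)$. We give $h$ sparse bumps accumulating at zero. Whether a usable bump is within reach then depends on $\varepsilon$.

## III. Large deviations upper bound

**Proposition 7.** Under (H1) and (H2), $I^*$ is a rate function and the upper bound in Theorem 5 holds.

The bound with $I$ in place of $I^*$ is routine. The main task is to show that a path of finite cost cannot be approached unless its edge set is admissible.

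We need a uniform estimate for analytic functions. Bounds of the type in (i) are classical; see [9] for uniform finiteness and [10] for coverings of sublevel sets. Part (ii) follows by the Schwartz–Zippel argument. Proofs are in the Appendix.

**Lemma 8.** Let $f$ be real analytic on $\mathbb R^k$, and fix $R\ge1$ and $r\in\mathbb N$. There is an integer $D$ with the following properties.

(i) Suppose $\|x\|,\|v\|\le R$ and $\psi(t)=f(x+tv)$ is not identically zero. For $0\le\eta\le1$, the set
$$\{t\in[-R,R]:|\psi(t)|\le\eta\max\nolimits_{[-R,R]}|\psi|\}$$
is covered by $D$ closed intervals of length $\eta^{1/D}$. In particular, $\psi$ has at most $D$ zeros in $[-R,R]$.

(ii) Suppose $\|x\|,\|v_1\|,\dots,\|v_r\|\le R$. Let $Z_1,\dots,Z_r$ be independent with values in $[-R,R]$. Suppose each falls in any interval of length $\delta$ with probability at most $\omega(\delta)$, where $\omega$ is nondecreasing. If $y=x+\sum_jt_jv_j$ with $|t_j|\le R$ and $f(y)\ne0$, then for $z\ge0$,
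$$\mathbb P\Big(\big|f\big(x+\textstyle\sum_jZ_jv_j\big)\big|\le\mathrm e^{-z}|f(y)|\Big)\le D\,\omega(\mathrm e^{-z/D}).$$

**Construction 9.** Let $I(\varphi)<\infty$. A *loop* is a closed walk at $o$ that visits every state. Its mean is the average of $u$ over one traversal.

Consider all loops that lie in $E(\varphi(t))$ for some $t$. Choose among them loops $c_0,\dots,c_r$, with $r\ge1$ and repetitions allowed, whose means $m_0,\dots,m_r$ affinely span the means of all of them. We arrange that $c_j$ lies in $E(\varphi(t_j))$, where $0=t_0\le t_1\le\dots\le t_r$. By passing to powers, we give the $c_j$ a common length $p$. Set
$$W=\operatorname{span}\{m_j-m_0\},\qquad\zeta(t)=m_0+\mathrm e^{-t}(x_0-m_0),\qquad\mathcal L_t=\zeta(t)+W.$$

The mean of a cycle in $E(\varphi(t))$ is a limit of means of loops in $E(\varphi(t))$ that wind around it many times. So every flow supported in $E(\varphi(t))$ has its mean in $m_0+W$. A control of finite cost for $\varphi$ is so supported for almost every $t$. Therefore
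$$\varphi(t)\in\mathcal L_t\quad\text{for all }t. \tag{4}$$

Next let $a$ and $a'$ be cyclic rotations of $c_0$ and $c_j$ that start at the same state. Define the polynomial map
$$\Theta(\varepsilon,\theta,y)=y+\theta_1\big(b_a-(1+q+\dots+q^{p-1})y\big)+\theta_2(b_{a'}-b_a).$$
A word $v=v_1\cdots v_n$ in the two letters $a,a'$ satisfies $Y_v(\varepsilon,y)=\Theta(\varepsilon,\theta^v(\varepsilon),y)$, where
$$\theta_1^v=\varepsilon\sum_{k=1}^nq^{p(n-k)},\qquad\theta_2^v=\varepsilon\sum_{k:\,v_k=a'}q^{p(n-k)}.$$
Both numbers lie in $[0,1]$ when $\varepsilon\in(0,1)$.

**Lemma 10.** There is $n_*\ge1$ with the following property. Let $w$ be a walk such that $wv$ is viable for all $v\in\{a,a'\}^{n_*}$, and let $\Gamma\not\equiv0$ be analytic on $\mathbb R^3$. Then there is a word $v$ in $a,a'$ such that $wv$ is viable and $\Gamma(\varepsilon,\theta^v(\varepsilon))\not\equiv0$.

*Proof of Lemma 10.* Say that $v$ *annihilates* $\Gamma$ if $\Gamma(\varepsilon,\theta^v(\varepsilon))\equiv0$. By Lemma 8(i) there is $D$ such that, for fixed $\varepsilon\in(0,1)$, on each line parallel to a $\theta$-axis, $\Gamma$ either vanishes identically or has at most $D$ zeros in $[0,1]^2$. We claim:

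$(*)$ For all but at most $D$ lengths $n$, at most $D$ words of length $n$ annihilate $\Gamma$.

Words of equal length have the same $\theta_1^v$ and distinct polynomials $\theta_2^v$. If $D+1$ of them annihilate $\Gamma$, then $\Gamma(\varepsilon,\theta_1^v,\cdot)\equiv0$ for all but finitely many $\varepsilon\in(0,1)$. Different lengths give different values of $\theta_1^v$. If this happened for $D+1$ lengths, then $\Gamma$ would vanish identically. This proves $(*)$.

Now consider
$$\Gamma_0(\varepsilon,\theta)=F_{a'}\big(\varepsilon,\Theta(\varepsilon,\theta,Y_w(\varepsilon,x_0))\big).$$
It is nonzero, because $wa'$ is viable. The map $\Theta$ is affine in $\theta$, and $Y_w(\varepsilon,x_0)\in\mathcal K$. So Lemma 8(i), applied to $F_{a'}$, gives $(*)$ for $\Gamma_0$ with a constant $D_0$ *that does not depend on $w$*. Choose $n_*$ with $2^{n_*}>D_0$.

Let $A_n$ count the words $v$ of length $n$ for which $wv$ is viable. By (V2), each can be extended by $a$. It can also be extended by $a'$ unless it annihilates $\Gamma_0$. Thus $A_{n+1}\ge A_n$ for all $n$, and $A_{n+1}\ge2A_n-D_0$ for all but finitely many $n$. Since $A_{n_*}>D_0$, we get $A_n\to\infty$. Applying $(*)$ to $\Gamma$ finishes the proof. $\square$

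**Lemma 11.** Suppose $I(\varphi)<\infty$ and $\varphi$ is a uniform limit of trajectories of positive probability along some sequence $\varepsilon\to0$. Then $E(\varphi)$ is admissible.

*Proof of Lemma 11.* Use Construction 9, and take $n_*$ valid for all of the finitely many pairs of rotations. Fix a small $\varepsilon_*$ and a walk of positive probability at $\varepsilon_*$ whose trajectory is close to $\varphi$. Cut it at the steps $\lfloor t_j/\varepsilon_*\rfloor$, $1\le j\le r$, and keep the first $r$ pieces $w^1,\dots,w^r$. Let $w^{r+1}$ be a walk in $E(x_0)$ from the end of $w^r$ to $o$.

For $j\le r$, let $a_j,a_j'$ be rotations of $c_0,c_j$ starting at the end of $w^j$. Let $\Theta_j$ be the associated map, and put $\mathcal V_j=\{a_j,a_j'\}^{n_*}$. Given $n$, let $\mathcal V_{r+1}$ be the set of walks in $E(\varphi)$ from $o$ of length at most $n$.

For parameters $\theta^1,\dots,\theta^r\in\mathbb R^2$, define recursively
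$$y_0'=x_0,\qquad y_j=Y_{w^j}(\varepsilon,y_{j-1}'),\qquad y_j'=\Theta_j(\varepsilon,\theta^j,y_j),$$
and set
$$\Gamma(\varepsilon,\theta^1,\dots,\theta^r)=\prod_{j=1}^{r+1}\Big[F_{w^j}(\varepsilon,y_{j-1}')\prod_{v\in\mathcal V_j}F_v(\varepsilon,y_j)\Big].$$
This is a product of analytic factors, one for each step of each walk. None of them vanishes identically:

- A step of $w^j$, $j\le r$, gives a factor that is nonzero at $\varepsilon=\varepsilon_*$, $\theta=0$.
- The same is true for a step of $a_j'$ inside a word of $\mathcal V_j$. Indeed, its position is close to $\varphi(t_j)$, provided $\varepsilon_*$ and the approximation error were taken small enough.
- A step of $a_j$ or of $w^{r+1}$ gives a factor that is nonzero at $\varepsilon=0$, $\theta=0$.
- A step $e$ of a walk in $\mathcal V_{r+1}$ gives $f_e(y_{r+1})$ at $\varepsilon=0$. If also $\theta_1^j=0$ for $j>1$, then
$$y_{r+1}=x_0+p\theta_1^1(m_0-x_0)+p\sum_j\theta_2^j(m_j-m_0).$$
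By (4), this can equal any $\varphi(t)$, including one at which $f_e\ne0$.

Hence $\Gamma\not\equiv0$. We now replace the parameters by words, one at a time. Suppose $v^1,\dots,v^{j-1}$ have been chosen so that $w^1v^1\cdots w^{j-1}v^{j-1}$ is viable and $\Gamma$ stays nonzero after the substitutions $\theta^i=\theta^{v^i}(\varepsilon)$, $i<j$. The $j$th bracket is then a nonzero function of $\varepsilon$ alone. So $w^1v^1\cdots w^jv$ is viable for every $v\in\mathcal V_j$.

If $j\le r$, fix values of $\theta^{j+1},\dots,\theta^r$ that leave a nonzero function of $(\varepsilon,\theta^j)$. Lemma 10 then supplies $v^j$, and the induction continues. If $j=r+1$, we have found the closed walk required for admissibility. $\square$

*Proof of Proposition 7.* Identify a control with the measure $\gamma_t(e)\,dt$. The set of controls is weakly compact, and $\gamma\mapsto\varphi^\gamma$ is continuous. The first term of $J$ is the supremum of the continuous functionals obtained by truncating $\ell_e$. The second is convex and $L^1$-continuous, hence weakly lower semicontinuous. Thus $I$ is a rate function.

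If $\psi$ is close to $\varphi$, then $E(\psi)\supseteq E(\varphi)$. So the paths with an admissible edge set form a closed set, and $I^*$ is a rate function too.

For a walk $w$ of length $N$, let $\lambda^w=\varepsilon\sum_{n<N}\delta_{(n\varepsilon,e_n)}$. As $\varepsilon\to0$, these measures are relatively compact and their limit points are controls. If $\lambda^w\to\gamma$, the trajectories converge uniformly to $\varphi^\gamma$.

Fix a control $\gamma$ and numbers $\eta,\Lambda>0$. Average $\gamma$ over a fine partition and mix in a little of the uniform flow. The resulting transition matrices $P_t$ are positive and piecewise constant, and they can be made to satisfy
$$-\int_0^T\sum_e\gamma_t(e)\log P_t(e)\,dt\le\int_0^TH(\gamma_t)\,dt+\eta.$$
Let $\mathcal O$ be a small neighborhood of $\gamma$, and let $\varepsilon$ be small. Under the matrices $P_{n\varepsilon}$, each walk with $\lambda^w\in\mathcal O$ has probability at least $\exp(-\varepsilon^{-1}[\int H(\gamma_t)\,dt+2\eta])$. The number of such walks is at most the reciprocal of this. Under (2), each has probability at most
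$$\exp\Big(-\varepsilon^{-1}\Big[\int_0^T\sum_e\gamma_t(e)\big(\ell_e(\varphi^\gamma(t))\wedge\Lambda\big)dt-\eta\Big]\Big).$$
Letting $\eta\to0$ and $\Lambda\to\infty$ gives
$$\inf_{\mathcal O\ni\gamma}\limsup_{\varepsilon\to0}\varepsilon\log\mathbb P(\lambda^\Phi\in\mathcal O)\le-J(\gamma).$$

If $J(\gamma)<\infty$ and $E(\varphi^\gamma)$ is not admissible, Lemma 11 shows that some neighborhood of $\gamma$ has probability zero for all small $\varepsilon$. In every case, therefore, the left side is at most $-I^*(\varphi^\gamma)$. For closed $C$, cover the compact set $\{\gamma:\varphi^\gamma\in C\}$ by finitely many such neighborhoods. For small $\varepsilon$, their union contains $\lambda^\Phi$ whenever $X^\varepsilon\in C$. This gives the upper bound. $\square$

## IV. Large deviations lower bound

**Proposition 12.** Assume (H1) and (H2). Let $J(\gamma)<\infty$, put $\varphi=\varphi^\gamma$, and suppose $E(\varphi)$ is admissible. Then for every open set $O\ni\varphi$,
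$$\liminf_{\varepsilon\to0}\varepsilon\log\mathbb P(X^\varepsilon\in O)\ge-J(\gamma).$$

A walk that imitates $\gamma$ may land exactly on a zero of the kernel. We therefore precede it by a short random prefix that spreads the position along $W$. The prefix must avoid zeros too, so it is built in stages, each of which protects the next. Admissibility protects the first stage.

We use the notation of Construction 9. In this section, $K$ may depend on $\gamma$ and the loops, but not on $\varepsilon$ or on the cutoff $\Lambda$ below. We write $o_*(1)$ for a quantity that vanishes when first $\varepsilon\to0$ and then $\Lambda\to\infty$.

### A. Construction of a near optimal control

**Lemma 13.** For large $\Lambda$ there are $\sigma=\sigma(\Lambda)>0$, with $\Lambda\sigma\to0$, and a piecewise constant control $\tilde\gamma$ such that:

1. $\|\tilde\gamma-\gamma\|_{L^1}\le\sigma$;
2. $\tilde\gamma_t(e)>0$ implies $\ell_e(\varphi(t))\le\Lambda$;
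3. each $\tilde\gamma_t$ has mean in $m_0+W$, and its support is strongly connected on $\mathcal M$.

*Proof of Lemma 13.* By (H1) and compactness, there is $\Lambda_0$ such that $\{e:\ell_e(\varphi(t))\le\Lambda_0\}$ is strongly connected on $\mathcal M$ for all $t$. Let $\gamma_t^0$ be a flow with exactly this support, chosen as a function of the support.

Decompose $\gamma_t$ measurably into simple cycles. Replace by $\gamma_t^0$ every cycle that has an edge with $\ell_e(\varphi(t))>\Lambda-1$. The change in $L^1$ is at most
$$2|\mathcal M|\int_0^T\sum_e\gamma_t(e)\mathbf 1\{\ell_e(\varphi(t))>\Lambda-1\}\,dt=o(1/\Lambda),$$
because $\sum_e\gamma_t(e)\ell_e(\varphi(t))$ is integrable.

Next mix in $\gamma_t^0$ with weight $\Lambda^{-2}$ and average over the cells of a partition. For a fine enough partition, averaging changes the control by at most $\Lambda^{-2}$ in $L^1$, and property 2 follows from uniform continuity of $\rho_{\varphi(t)}$. Property 3 follows from Construction 9 and the presence of $\gamma^0$. Take $\sigma=\|\tilde\gamma-\gamma\|_{L^1}+\Lambda^{-2}$. $\square$

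*Stages.* A *stage of size $L$* is the concatenation, over $j=1,\dots,r$, of the random blocks
$$c_j^{\,k_j}\,c_0^{\,L-k_j}\,(c_jc_0)^{k_j'}\,(c_0c_j)^{L-k_j'},$$
where all $k_j,k_j'$ are independent and uniform on $\{1,\dots,L\}$. Its length is $3rpL$.

Fix the part of a walk that lies outside one stage. At any later step $n\le N$,
$$X_n=x+\sum_{j=1}^rZ_j\Delta_j,\qquad\Delta_j=b_{c_j}(\varepsilon)-b_{c_0}(\varepsilon). \tag{5}$$
Here $x\in\mathcal K$ is the position obtained by filling the stage with copies of $c_0$. The variable $Z_j\in[0,1]$ is the sum of $\varepsilon q^{n-n'}$ over the end times $n'$ of the copies of $c_j$ in block $j$. The $Z_j$ are independent.

Put $\alpha=\mathrm e^{-2T}$ and let $\varepsilon$ be small. Raising $k_j$ by one raises $Z_j$ by at least $\alpha\varepsilon$. Raising $k_j'$ by one moves a copy of $c_j$ earlier by $p$ steps, which lowers $Z_j$ by an amount in $[\alpha\varepsilon^2,p\varepsilon^2]$. If $pL\varepsilon\le\alpha/2$, the $L^2$ values of $Z_j$ are therefore at least $\alpha\varepsilon^2$ apart. In Lemma 8(ii) we may take
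$$\omega(\delta)=\begin{cases}L^{-2},&\delta\le\varepsilon^3,\\ \delta/(\alpha\varepsilon L)+1/L,&\delta>\varepsilon^3.\end{cases} \tag{6}$$

*The prefix.* Let $L_0$ be a constant fixed below, and put $L_i=2^iL_0$. Define $i_*$ by $\sigma/2<\varepsilon L_{i_*}\le\sigma$, and put $\tau=(6rp+2)\sigma$. For large $\Lambda$, (6) applies to all these sizes. By admissibility, there is a closed walk $w^0$ whose concatenation with every stage of size $L_0$ is viable. The prefix consists of:

1. the walk $w^0$, followed by a stage of size $L_0$;
2. $\lceil\sigma/(p\varepsilon)\rceil$ copies of $c_0$;
3. stages of sizes $L_1,\dots,L_{i_*}$;
4. copies of $c_0$, until the length first reaches at least $\tau/\varepsilon$.

All stages are independent. The total length $n_0$ is deterministic, and $\varepsilon n_0\to\tau$.

*The tails.* From state $o$ at step $n_0$, run the Markov chain with transition probabilities $\tilde\gamma_{n\varepsilon}(i,j)/[\tilde\gamma_{n\varepsilon}](i)$ until step $N$. By the ergodic theorem, there are sets $\mathcal W_\varepsilon$ of its possible outcomes, with probability tending to one, whose empirical measures converge to $\tilde\gamma$ on $[\tau,T]$ uniformly over $\mathcal W_\varepsilon$. Under this auxiliary chain, each such outcome has probability $\exp(-\varepsilon^{-1}[\int_\tau^TH(\tilde\gamma_t)\,dt+o(1)])$. Hence
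$$\varepsilon\log|\mathcal W_\varepsilon|\ge\int_0^TH(\gamma_t)\,dt-o_*(1). \tag{7}$$

### B. Estimates for the controlled process

*Proof of Proposition 12.* Fix a tail $w\in\mathcal W_\varepsilon$ and put the random prefix in front of it. Until the last paragraph, probabilities and expectations refer to the choice of prefix. All estimates are uniform in $w$.

The prefix lasts for time $O(\sigma)$, the walk $w^0$ has fixed length, and all the loops and flows used have means in $m_0+W$. So for every choice of prefix, uniformly in $n<N$,
$$\|X_n-\varphi(n\varepsilon)\|\le K\sigma\ \text{ for small }\varepsilon,\qquad\operatorname{dist}(X_n,\mathcal L_{n\varepsilon})\to0. \tag{8}$$

*Step 1: exposed steps.* Two kinds of steps are called *exposed*. To each we assign a protecting stage and a reference point $y_n\in\mathcal L_{n\varepsilon}$.

First, every step in stage $i\ge1$ is exposed, and it is protected by stage $i-1$. For $e\in E(\varphi)$, choose $t_e$ with $f_e(\varphi(t_e))\ne0$, and put
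$$y^e(t)=\varphi(t_e)+\zeta(t)-\zeta(t_e)\in\mathcal L_t.$$
The analytic function $t\mapsto f_e(y^e(t))$ is nonzero at $t_e$, so its modulus is at least $t^K$ for small $t>0$. Set $y_n=y^{e_n}(n\varepsilon)$. Since $\sigma\le n\varepsilon\le\tau$,
$$|f_{e_n}(y_n)|\ge\sigma^K. \tag{9}$$

Second, a step of the tail is exposed if $|f_{e_n}(\varphi(n\varepsilon))|\le\sqrt\sigma$. It is protected by stage $i_*$, and $y_n=\varphi(n\varepsilon)$. By Lemma 13, $|f_{e_n}(y_n)|\ge\mathrm e^{-K\Lambda}$. The number $S$ of these steps satisfies
$$\limsup_{\varepsilon\to0}\varepsilon S\le\sigma+\int_0^T\sum_e\gamma_t(e)\mathbf 1\{|f_e(\varphi(t))|\le\sqrt\sigma\}\,dt.$$
Where the indicator equals one, $\ell_e(\varphi(t))\ge(\beta/3)\log(1/\sigma)$ for small $\sigma$. Integrability of the cost gives
$$\varepsilon S\log(1/\sigma)=o_*(1). \tag{10}$$

*Step 2: the loss at one step.* For an exposed step, define
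$$V_n=\log^+\frac{|f_{e_n}(y_n)|}{2|f_{e_n}(X_n)|}\in[0,\infty].$$
Condition on everything outside its protecting stage, whose size we call $L$. This fixes $e_n$, $y_n$ and the point $x$ in (5).

The vectors $\Delta_j$ converge to $p(m_j-m_0)$, and these limits span $W$. By (8), $y_n$ is therefore within $o(1)$ of a point $y\in x+\sum_j[-R,R]\Delta_j$. Here $R$ does not depend on $L_0$ or $\Lambda$, because $x$ and $y_n$ range over a fixed bounded set. For small $\varepsilon$ we have $|f_{e_n}(y)|\ge|f_{e_n}(y_n)|/2$. Lemma 8(ii) gives
$$\mathbb P(V_n\ge z)\le D\,\omega(\mathrm e^{-z/D}),\qquad z>0,$$
with $D$ independent of $L_0$ and $\Lambda$. Put $z_\varepsilon=3D\log(1/\varepsilon)$. From (6), and by integrating over $0<z<z_\varepsilon$,
$$\mathbb P(V_n\ge z_\varepsilon)\le\frac D{L^2},\qquad\mathbb E[V_n\wedge z_\varepsilon]\le K\log\frac1{\varepsilon L}+\frac KL\log\frac1\varepsilon. \tag{11}$$

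*Step 3: choice of a prefix.* Fix $L_0=48rpD$. The probability that $V_n\ge z_\varepsilon$ at some exposed step is at most
$$\sum_{i\ge1}\frac{3rpL_iD}{L_{i-1}^2}+\frac{ND}{L_{i_*}^2}\le\frac{12rpD}{L_0}+o(1)=\frac14+o(1).$$
By (10) and (11), and because the sizes $L_i$ grow geometrically,
$$\mathbb E\Big[\varepsilon\sum_{n\text{ exposed}}V_n\wedge z_\varepsilon\Big]\le K(\sigma+\varepsilon S)\log\frac1\sigma+o(1)=o_*(1).$$
By Markov's inequality, this sum is at most twice the bound with probability at least $1/2$. So there is a prefix for which
$$\varepsilon\sum_{n\text{ exposed}}V_n=o_*(1). \tag{12}$$

*Step 4: the cost.* For this prefix, we bound $\ell_{e_n}(X_n)$ along the whole walk.

- Part 1 of the prefix costs $O(\log(1/\varepsilon))$ in total, by (V1).
- Each step in parts 2 and 4 costs at most $K$, since it uses an edge of $E(x_0)$ within distance $K\sigma$ of $x_0$.
- Each step in part 3 costs at most $K\log(1/\sigma)+\beta V_n$, by (9).
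- An exposed step of the tail costs at most $\ell_{e_n}(\varphi(n\varepsilon))+K+\beta V_n$.
- At any other step of the tail, (8) gives $f_{e_n}(X_n)/f_{e_n}(\varphi(n\varepsilon))=1+O(\sqrt\sigma)$. Since $\log g_e$ is uniformly continuous on $\mathcal K$, the cost is $\ell_{e_n}(\varphi(n\varepsilon))+o_*(1)$.

Summing and using (10), (12) and Lemma 13, we get
$$\begin{aligned}\varepsilon\sum_{n<N}\ell_{e_n}(X_n)&\le\int_\tau^T\sum_e\tilde\gamma_t(e)\big(\ell_e(\varphi(t))\wedge\Lambda\big)dt+o_*(1)\\&\le\int_0^T\sum_e\gamma_t(e)\ell_e(\varphi(t))\,dt+\Lambda\sigma+o_*(1).\end{aligned}$$

The left side is $-\varepsilon$ times the logarithm of the probability of this walk under (2). Different tails give different walks. By (8), their trajectories lie in $O$ when $\Lambda$ is large. Summing over $\mathcal W_\varepsilon$ and using (7) proves the proposition. $\square$

Propositions 7 and 12 prove Theorem 5.

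## V. Failure of the large deviations principle

We return to (3). An *excursion of type $j$* is a jump from $0$ to $j$ followed by the descent to $0$. At a step $n$ with $\Phi_n=0$, let $\xi_j$ be the sum of $\varepsilon q^{n-n'}$ over the end times $n'\le n$ of excursions of type $j$. Then
$$X_n=\big(\xi_1+\xi_2+\xi_4,\ q(\xi_2+\xi_4),\ q^2\xi_4,\ q^3\xi_4\big),\qquad\xi_1+\xi_2+\xi_4\le1.$$
Consequently, at $x=X_n$,
$$\begin{aligned}x_3-x_4&=\varepsilon q^2\xi_4,&x_2x_4-x_3^2&=q^4\xi_2\xi_4,\\x_1-x_2&=\xi_1+\varepsilon(\xi_2+\xi_4),&x_2-x_3&=q\xi_2+\varepsilon q\xi_4.\end{aligned} \tag{13}$$

**Lemma 14.** For small $\varepsilon$ and any $h$ with values in $[0,1]$, the following hold.

(i) Before the first excursion of type 2, $x_2-x_3\le K\varepsilon$.

(ii) Suppose that $\xi_4\ge c$ and $\xi_2\ge c\varepsilon$ at a visit to $0$. Then $G$ is left within one further unit of time with conditional probability at least $\mathrm e^{-K/\varepsilon}$, where $K$ depends on $c$.

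(iii) Fix $n'\le n$. Let $\xi_1'$ be the part of $\xi_1$ at step $n$ due to excursions that start at or after $n'$. Given the history up to $n'$, for $y>0$,
$$\mathbb P(\Phi_n=0,\ \xi_1'\ge y)\le\mathrm e\,\varepsilon^{y/\varepsilon}.$$

*Proof of Lemma 14.* Part (i) follows from (13), since visits to $0$ are at most five steps apart.

For (ii), make $M=\lfloor1/(3\varepsilon)\rfloor$ consecutive excursions of type 2. Before the $m$th of them, $\xi_2\ge c'\varepsilon m$ and $\xi_4\ge c'$. By (13), their joint probability is at least $(c''\varepsilon)^{2M}(M!)^2\ge\mathrm e^{-K/\varepsilon}$. At the end, $x_2-x_3\ge\varepsilon Mq^{3M+1}$, which tends to $1/(3\mathrm e)>1/10$.

For (iii), let $B_m$ indicate that an excursion of type 1 starts at step $m$. By (13), its conditional probability is at most $\varepsilon^2$. Put $\lambda=\log(1/\varepsilon)$. Using $\mathrm e^{\lambda\theta}-1\le\theta\mathrm e^\lambda$ for $\theta\in[0,1]$, we get
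$$\mathbb E\exp\Big(\lambda\sum_{m=n'}^{n-2}q^{n-2-m}B_m\Big)\le\exp\Big(\varepsilon^2\mathrm e^\lambda\sum_{i\ge0}q^i\Big)=\mathrm e.$$
On $\{\Phi_n=0\}$, the sum on the left equals $\xi_1'/\varepsilon$. Now apply Markov's inequality. $\square$

*Proof of Theorem 4.*

*Choice of $h$.* Take $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[1,2]$, is supported in $[1/2,4]$, and is Gevrey of every order $s>1$. To obtain it, recall that for a positive, decreasing, summable sequence $(d_j)$, there is a smooth probability density supported in $[0,\sum d_j]$ whose $n$th derivative is bounded by $2^n/(d_0\cdots d_n)$ [11, Theorem 1.3.5]. Take $d_j=c/((j+2)\log^2(j+2))$ with $c$ small, and convolve this density with the indicator of $[1/2,3]$.

For $k\ge1$, define
$$n_k=2^{4^k},\qquad y_k=n_k^{-2},\qquad h_k=\exp(-2^{n_k}),\qquad h(y)=\sum_kh_k\,\chi(y/y_k).$$
The summands have disjoint supports. So $0\le h\le1$, and $h\le h_{k+1}$ on $(-\infty,y_k/2]$.

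For every $\eta>0$ we have $y^{-n}\le(n!)^\eta\exp(\eta y^{-1/\eta})$. Therefore
$$\|h^{(n)}\|_\infty\le\|\chi^{(n)}\|_\infty\,(n!)^\eta\sum_k\exp\big(\eta n_k^{2/\eta}-2^{n_k}\big).$$
The series converges, so $h$ is Gevrey of every order $s>1$.

The cycle $0\to4\to3\to2\to1\to0$ and the edge $0\to0$ always have positive probability, which gives (H1). The mean ODE is $\dot x=(\pi_x(1),\dots,\pi_x(4))-x$, where $\pi_x$ is the invariant law of $\rho_x$. Every solution enters $[-2,2]^4$ and stays there. On that cube, $x\mapsto\pi_x$ has Lipschitz constant $O(\delta)$. So for small $\delta$ the ODE is contracting there and has a globally asymptotically stable point $x^*$. Moreover $x_2^*-x_3^*\le2\delta$, so $x^*\in G$. This proves (i).

*Step sizes that allow escape.* Let $\varepsilon=\varepsilon_k=4^{-n_k}$. Then
$$\varepsilon/y_k\to0,\qquad y_k\log(1/\varepsilon)\to0,\qquad h_k=\exp(-\varepsilon^{-1/2}).$$
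From any visit to $0$ with $\xi_1\le y_k/2$, proceed as follows.

1. Make $\lfloor1/(5\varepsilon)\rfloor$ excursions of type 4. This has probability at least $\mathrm e^{-K/\varepsilon}$, and it ensures $\xi_4\ge c$ for the next two units of time.
2. Make excursions of type 1 until $x_1-x_2\ge y_k$. Each has probability at least $c\varepsilon^2$ and raises $x_1-x_2$ by an amount in $[\varepsilon/2,\varepsilon]$. At most $2y_k/\varepsilon+1$ are needed. They have joint probability $\mathrm e^{-o(1/\varepsilon)}$, and they end with $x_1-x_2\in[y_k,2y_k]$.
3. Make one excursion of type 2, which has probability at least $\delta h_k$. Then apply Lemma 14(ii).

This leaves $G$ within time $3$, with probability at least $\mathrm e^{-K/\varepsilon}$. It applies at the initial step, so $\mathbb P(\tau_G^\varepsilon\le3)\ge\mathrm e^{-K/\varepsilon}$.

From an arbitrary visit to $0$, wait for time $\log(4/y_k)$ and then until the next visit to $0$. The old part of $\xi_1$ has decayed to at most $y_k/4$. By Lemma 14(iii), summed over the five possible steps of this visit, the new part is at most $y_k/4$ with probability at least $1/2$. Repeated trials give
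$$\mathbb E\,\tau_G^\varepsilon\le2\big(\log(4/y_k)+4\big)\mathrm e^{K/\varepsilon}\le\mathrm e^{2K/\varepsilon}.$$

*Step sizes that obstruct escape.* Let $\varepsilon=\varepsilon_k'=2^{-n_k^3}$. If $\xi_1<y_k/4$, then (13) gives $x_1-x_2<y_k/2$, and so $h(x_1-x_2)\le h_{k+1}$. By (13) and Lemma 14(iii), the first excursion of type 2 starts at any given step with probability at most
$$P_k=\mathrm e\,\varepsilon^{y_k/(4\varepsilon)}+h_{k+1}.$$
Here $y_k\log(1/\varepsilon)=n_k\log2$ and $\varepsilon\log(1/h_{k+1})=2^{n_k^4-n_k^3}$. Both tend to infinity, so $\varepsilon\log P_k\to-\infty$. By Lemma 14(i), for every $t$,
$$\mathbb P\Big(\sup_{[0,t]}(X_2^\varepsilon-X_3^\varepsilon)>1/20\Big)\le(t/\varepsilon+1)P_k, \tag{14}$$
where the subscripts denote coordinates. Taking $t=3$ gives the claim about the escape probability. Taking $t=\varepsilon/(4P_k)$ gives $\mathbb E\,\tau_G^\varepsilon\ge\varepsilon/(8P_k)$. This proves (ii).

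*No rate function.* Suppose an LDP held for $T=3$. By (14) and the lower bound, its rate function would be infinite on the open set $\{\varphi:\sup(\varphi_2-\varphi_3)>1/20\}$. The upper bound for the closed subset $\{\varphi:\sup(\varphi_2-\varphi_3)\ge1/10\}$ would then contradict the estimate along $\varepsilon_k$. This proves (iii). $\square$

*Proof of Proposition 6.*

(a) Take $h=0$ in (3). If $\Phi_0=0$, then (13) shows that no excursion of type 2 ever occurs. So $G$ is never left for small $\varepsilon$, and $I^*$ is infinite on $\{\varphi:\sup(\varphi_2-\varphi_3)>1/20\}$.

If $\Phi_0=2$, the initial descent acts as an excursion of type 2 and gives $\xi_2=\varepsilon$. Make $\lfloor1/(5\varepsilon)\rfloor$ excursions of type 4 and apply Lemma 14(ii). This gives $\mathbb P(\tau_G^\varepsilon\le3)\ge\mathrm e^{-K/\varepsilon}$ for all small $\varepsilon$. By Theorem 5, some escaping path has $I=I^*<\infty$ for this start. Since $I$ does not depend on $\Phi_0$, both claims follow.

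(b) Add a fifth coordinate with $u_5\equiv1$ and initial value $0$, so that $x_5=1-q^n$ at step $n$. In (3), replace $h(x_1-x_2)$ by $(\sin Q(x))^+$, where
$$Q(x)=\big(x_5-\tfrac12\big)\big(\tfrac12+\tfrac14(x_3-x_4)-x_5\big).$$
The proof of Lemma 14 is unchanged. At a visit to $0$, the new term is positive exactly when $\frac12<x_5<\frac12+\frac14\varepsilon q^2\xi_4$.

If $q^m=1/2$ for some integer $m$, then $x_5$ jumps from $\frac12$ to $\frac12+\frac\varepsilon2$ and misses this window. No excursion of type 2 ever occurs.

If instead $q^{5m}=\frac12-\varepsilon^2$ for some integer $m$, then $m$ excursions of type 4 take less than unit time and lead to $\xi_4\ge c$ and $Q\ge\varepsilon^4$. One excursion of type 2 and Lemma 14(ii) then give $x_2-x_3\ge1/10$ by time $3$, with probability at least $\mathrm e^{-K/\varepsilon}$.

By the intermediate value theorem, both kinds of step size accumulate at $0$. Conclude as in Theorem 4(iii).

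(c) Let $\mathcal M=\{0,1,2\}$, $(u(0),u(1),u(2))=(0,1,-1)$, $X_0=0$ and $\Phi_0=0$. Set
$$\rho_x(2,1)=\rho_x(1,0)=1,\qquad\rho_x(0,2)=\tfrac14,\qquad\rho_x(0,1)=\tfrac14\sin^2(x-1),$$
with the remaining mass on $0\to0$. At visits to $0$, the position is $\varepsilon$ times the number of jumps $0\to1$ so far.

If $1/\varepsilon\in\mathbb N$, the position never exceeds $1$. If $1/\varepsilon\in\mathbb N+\frac12$, it reaches $2$ at time $4$ with probability at least
$$\prod_{0\le m<2/\varepsilon}\tfrac14\sin^2(m\varepsilon-1)\ge\mathrm e^{-K/\varepsilon},$$
by Stirling's formula. So no LDP holds for $T=4$. $\square$

## VI. Conclusions and Discussion

For the discounted recursion (1) with finite irreducible aperiodic noise, analyticity is the exact point on the Gevrey scale at which an LDP is guaranteed from every initial condition. Even there, the classical rate function can be wrong at exceptional initial points. The discount is essential: it gives the exponential growth in Lemma 10 and the $L^2$ distinct positions in (6). Without it, the iterates can be confined to a lattice.

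The counterexamples concern the general model of [1], started from zero regret. They do not affect regret matching with a positive exploration factor, for which Theorem 5 gives the classical rate function. We have not settled the smoothness classes lying between the analytic class and the Gevrey classes, or the mean exit time for analytic kernels. We also do not know whether admissibility is decidable for polynomial $f_e$.

## Appendix

*Proof of Lemma 8.* (i) The functions $f_j(x,v)=(v\cdot\nabla)^jf(x)$ are analytic on $\mathbb R^{2k}$. The ring of analytic germs at a point is Noetherian. So near each point there is $n$ such that $f_n=\sum_{j<n}a_jf_j$ with analytic coefficients. Applying $v\cdot\nabla_x$ gives a relation of the same form for every larger $n$. By compactness, there are $n$ and $K$ such that
$$|\psi^{(n)}|\le K\sum_{j<n}|\psi^{(j)}|\quad\text{on }[-R,R]$$
for all functions $\psi$ in the statement.

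The vector $\Psi=(\psi,\dots,\psi^{(n-1)})$ therefore satisfies $\|\Psi'\|\le K\|\Psi\|$. Gronwall's inequality gives $\min\|\Psi\|\ge c\max\|\Psi\|$, and $\Psi$ has Lipschitz constant at most $K\max\|\Psi\|$. Normalize so that $\max|\psi|=1$. Then $[-R,R]$ splits into a bounded number of intervals, on each of which $|\psi^{(j)}|\ge c$ for some $j<n$.

Consider one such interval. If $j=0$, the sublevel set is empty for $\eta<c$, and the covering is trivial for $\eta\ge c$. If $j\ge1$, suppose the sublevel set contains $j+1$ points at mutual distance at least $\delta$. The mean value theorem for divided differences gives
$$c/j!\le(j+1)\,\eta\,\delta^{-j}.$$
Hence the set is covered by $j$ intervals of length $K\eta^{1/j}$, and it has at most $j$ points if $\eta=0$. Subdividing these intervals and enlarging $D$ proves (i).

(ii) Let $D'$ be the constant in (i) for the radius $R+rR^2$. Starting from $y$, replace $t_1,\dots,t_r$ by $Z_1,\dots,Z_r$, one at a time. On the event in question, some replacement starts from a nonzero value of $|f|$ and multiplies it by at most $\mathrm e^{-z/r}$. By (i) and independence, this has conditional probability at most $D'\omega(\mathrm e^{-z/(rD')})$ at each replacement. Take $D=rD'$. $\square$
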